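# A convex continuation method with a Hölder rate for piecewise-constant conductivities with unknown values and analytic interfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the scalar model of magnetic induction tomography at one frequency, with measurements on an open part of the boundary. The conductivity is piecewise constant and known near the boundary, and its interfaces are disjoint real-analytic hypersurfaces. The number of phases, their values and their topology are unknown.

We immerse the problem into a space of matrix-valued conductivities and recover the unknown by a continuation in its pointwise bounds. Every step is a convex problem, solved by projected gradients. Assume a priori bounds on the values and on the analyticity, and fix a sufficiently small tolerance exponent. At noise level $\delta$ the method then uses $O(1/\delta)$ coils and polynomially many operations, and its $L^1$ error is at most $C\delta^\eta$.

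In particular, the inverse problem is uniformly Hölder stable on this infinite-dimensional class. For interfaces that are only $C^\infty$ this is false.

## 1 Introduction

This paper concerns the ill-posed operator equation $\Lambda_\sigma=\Lambda^\dagger$. Here $\Lambda_\sigma e=A|_\Gamma$, where
$$
-\Delta A+i\omega\sigma A=0\ \text{ in }\Omega,\qquad \partial_nA=e\ \text{ on }\partial\Omega, \tag{1.1}
$$
and the excitation $e\in L^2(\Gamma)$ is supported on a part $\Gamma$ of the boundary. In the plane this is a model of magnetic induction tomography (MIT) with constant permeability, normalized to one. We write $\sigma^\dagger$ for the true conductivity and $\Lambda^\dagger=\Lambda_{\sigma^\dagger}$.

Melicher and Vrábeľ [1] recovered a conductivity with two known values by deforming an $L^2$ Tikhonov functional into a $BV$ one. They proved that the minimizer, if unique, depends continuously on the continuation parameter. Their experiments showed convergence without an initial guess and little sensitivity to random noise. They left both observations unproved, and they proposed an extension to several values. This leads to the following question.

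**Problem 1.1.** *From finitely many measurements with noise level $\delta$, approximate a piecewise-constant $\sigma^\dagger$ without an initial guess and without knowing its values or its topology, with error and cost bounded by powers of $\delta$.*

For general smooth interfaces no method can do this (Proposition 4.1). Our main result, Theorem 4.1, solves Problem 1.1 for disjoint analytic interfaces that satisfy a priori bounds, when $\sigma^\dagger$ is known near $\partial\Omega$. It holds in every dimension $d\ge2$, at every frequency and at every finite contrast. The Hölder exponent is small and the degree of the cost is large, so the result establishes tractability and does not yet give a practical solver.

### 1.1 Immersion into matrix-valued conductivities

As in [1], we enlarge the space of unknowns. Let $W$ consist of the measurable functions $\sigma$ on $\Omega$ whose values are real symmetric $n\times n$ matrices, for any $n$, with
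$$
\sigma_{\min}I\preceq\sigma\preceq\sigma_{\max}I .
$$
Then (1.1) becomes a system. We excite and measure only its first component, and this defines $\Lambda_\sigma$ on $W$. Scalar conductivities are the case $n=1$.

Two facts make $W$ useful. First, after discretization, finding an element of $W$ that fits the data within given pointwise bounds is a convex problem. Second, wherever these bounds are attained by $\sigma^\dagger$, every such element is Hölder close to $\sigma^\dagger$, provided this is already known in a neighbouring region connected to $\Gamma$. The continuation finds such bounds one ball at a time, starting at $\Gamma$.

Section 2 proves the second fact as a three-ball inequality. Section 3 reviews earlier work and introduces the continuation. Section 4 constructs the convex problem and proves the main theorem.

## 2 Propagation of smallness in the relaxed space

Put $\Omega_t=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>t\}$. We make the following assumptions.

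**(A1)** $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded domain with smooth boundary, and $\Gamma\subset\partial\Omega$ is open and nonempty. The numbers $\omega>0$ and $0<\sigma_{\min}\le\sigma_0\le\sigma_{\max}$ are known. So is $R>0$, which is small enough that $\Omega\setminus\Omega_R$ is a tubular collar and $\Omega_{R/4}$ is connected.

**(A2)** $\sigma^\dagger$ belongs to the following class $\mathcal K$. It equals $\sigma_0$ outside $\Omega_R$. For each $y\in\Omega$ there are Cartesian coordinates $(x',x_d)$ centred at $y$, numbers $c_\pm\in[\sigma_{\min},\sigma_{\max}]$ and a function $\gamma$ such that
$$
\sigma^\dagger=c_\pm\quad\text{on }B(y,R)\cap\{\pm(x_d-\gamma(x'))>0\}.
$$
The function $\gamma$ is real for real arguments, and holomorphic with $|\gamma|\le2R$ on the complex ball $|x'|<2R$. The case $c_+=c_-$ is allowed.

Every piecewise-constant function with these value bounds, equal to $\sigma_0$ near $\partial\Omega$, and jumping across a compact analytic hypersurface belongs to $\mathcal K$ for small $R$. The hypersurface may have many components, nested in any way. For each $y$ we fix one representation as in (A2).

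Positive constants $C,c,\eta$ depend only on (A1) and on the sets named in a statement. They never depend on $\sigma^\dagger$, $\sigma$ or $n$.

All pairings are bilinear. For $\sigma\in W$ let
$$
\langle P_\sigma A,\phi\rangle=\int_\Omega\nabla A\cdot\nabla\phi+i\omega\,\sigma A\cdot\phi,\qquad A,\phi\in H^1(\Omega)^n .
$$
Taking $\phi=\bar A$ shows that $P_\sigma$ is uniformly coercive. Hence $G_\sigma=P_\sigma^{-1}$ is symmetric and uniformly bounded. We write $P,G$ for the scalar operators of $\sigma^\dagger$ and $\mathbf 1$ for the first coordinate vector. Set
$$
h=\sigma-\sigma^\dagger I,\qquad p=h_{11},\qquad \mathbf h=h\mathbf 1,\qquad \beta=|p|+|\mathbf h|^2,
$$
$$
Sf=Gf-\mathbf 1\cdot G_\sigma(f\mathbf 1).
$$
The operator $S$ is symmetric, and $(Se)|_\Gamma=(\Lambda^\dagger-\Lambda_\sigma)e$. We measure the error on a set $K$ by the uniformly bounded quantity
$$
E(K)=\|\beta\|_{L^1(K)}+\|\chi_KS\chi_K\|_{L^2\to L^2}.
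$$
We also use the seminorm
$$
[u]=\sup\Big\{\int_\Omega\beta^{1/2}|u||\psi|:\ \|\psi\|_{H^1(\Omega)}\le1\Big\},
$$
which satisfies $[u]^2\le\int\beta|u|^2$.

**Lemma 2.1 (representation).** *There is a symmetric bilinear form $T$ on $H^1(\Omega)$ such that $\langle Sf,f'\rangle=T(Gf,Gf')$ and*
$$
\Big|T(u,v)-i\omega\int puv\Big|\le C[u][v],\qquad |T(u,v)|\le C\|u\|_{H^1}[v]. \tag{2.1}
$$

*Proof.* Two applications of the resolvent identity give the representation with
$$
T(u,v)=i\omega\int puv+\omega^2\langle G_\sigma(\mathbf hu),\mathbf hv\rangle .
$$
The norm of $\mathbf hu$ in the dual of $H^1(\Omega)^n$ is at most $[u]$. This gives the first bound. The second follows from $|p|\le C\beta^{1/2}$ and $[u]\le C\|u\|_{H^1}$. ∎

Fix $r=R/40$. Let $y_1$ be the point at distance $R/4$ along the inner normal at some point of $\Gamma$.

**Lemma 2.2 (transfer of data).**

*(i) Let $O\subset\Omega$ be open and connected, $B\subset O$ a ball and $K\subset O$ compact. There is a compact $K'\subset O$ such that*
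$$
E(K)\le C\big(E(B)+\|\beta\|_{L^1(K')}\big)^\eta .
$$

*(ii) If $\sigma=\sigma_0I$ outside $\Omega_{R/2}$, then $E(B(y_1,r))\le C\|\Lambda_\sigma-\Lambda^\dagger\|^\eta$.*

*Proof.* (i) We use the classical consequence of Carleman estimates [2, Ch. 5]. There is a compact $K'$ with $K\subset K'\subset O$ such that, for complex $q$ with $|q|\le\omega\sigma_{\max}$ and $\|w\|_{H^1(\Omega)}\le C$,
$$
\|w\|_{L^2(K)}\le C\big(\|w\|_{L^2(B)}+\|(-\Delta+q)w\|_{L^2(K')}\big)^\eta. \tag{2.2}
$$
Let $w=Sf$ with $\|f\|_{L^2}\le1$. Then $Pw=i\omega\,\mathbf h\cdot G_\sigma(f\mathbf 1)$. The embedding $H^1\subset L^{2d/(d-1)}$ gives
$$
\|Pw\|_{L^2(K')}\le C\|\beta\|_{L^1(K')}^{1/(2d)} .
$$
Apply (2.2) with $f$ supported in $B$. This bounds $\chi_KS\chi_B$, and by symmetry $\chi_BS\chi_K$. Then apply (2.2) with $f$ supported in $K$.

(ii) Let $f$ be bounded in $H^1(\Omega)^*$. In the collar, $w=Sf$ solves $\Delta w=i\omega\sigma_0w$ with zero Neumann data, so it is bounded in $H^2$ near $\partial\Omega$. By interpolation, its $H^{1/2}$ norm on a smaller piece of $\Gamma$ is bounded by a power of $\|w\|_{L^2(\Gamma)}$.

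The function $w(x)\exp(z\sqrt{-i\omega\sigma_0})$ is harmonic in $(x,z)$. For bounded harmonic functions, the interior $L^2$ norm is bounded by a power of the $H^{1/2}\times H^{-1/2}$ norm of the Cauchy data on a boundary piece [3, Theorem 1.7]. Hence
$$
\|w\|_{L^2(B(y_1,r))}\le C\|w\|_{L^2(\Gamma)}^\eta .
$$
Apply this to $f=e\in L^2(\Gamma)$, use the symmetry of $S$, and apply it again to $f\in L^2(B(y_1,r))$. Finally, $\beta=0$ on this ball. ∎

We call $\sigma\in W$ **one-sided with slack** $\xi\in[0,1]$ in a ball centred at $y$ if there are signs $\varsigma_\pm\in\{1,-1\}$ such that
$$
\varsigma_\pm h\succeq-\xi I
$$
almost everywhere on the two sides of the graph in (A2). The two signs may be equal or opposite. The matrix $H=\varsigma_\pm h+\xi I$ is then bounded and positive semidefinite, so $|H\mathbf 1|^2\le CH_{11}$. It follows that
$$
\beta\le C(\varsigma_\pm p+2\xi). \tag{2.3}
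$$

The next theorem is the main result of this section. It requires no regularity of $\sigma$, and nothing beyond $\sigma\in W$ outside the largest ball.

**Theorem 2.1 (three-ball inequality).** *Assume (A1) and (A2). Let $0<r_1<r_2<r_3\le R$ and $B(y,r_3)\subset\Omega$. If $\sigma\in W$ is one-sided with slack $\xi$ in $B(y,r_3)$, then*
$$
E(B(y,r_2))\le C\big(E(B(y,r_1))+\xi\big)^\eta .
$$

The proof needs two local lemmas. In both, $\gamma$ is real for real arguments, holomorphic and bounded by $1$ on $|x'|<\rho_1$, with $\gamma(0)=0$ and $\nabla\gamma(0)=0$. We use the coordinates $s=x'$, $t=x_d-\gamma(x')$ and the boxes $Q_\rho=\{|s|<\rho,\ |t|<\rho\}$.

**Lemma 2.3 (evanescent waves).** *Let $q=i\omega c_\pm$ for $\pm t>0$, with $c_\pm\in[\sigma_{\min},\sigma_{\max}]$. There are $\rho_2,c_0,\tau_0,C>0$, depending only on $\rho_1$ and (A1), with the following property. For $k=\pm1,\pm2$ there are phases $\Phi_k$ and, for $\tau\ge\tau_0$, functions $u_k\in W^{2,\infty}(Q_{\rho_2})$ such that:*

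*(a) $\Phi_{-k}=\overline{\Phi_k}$ and $|\nabla\Phi_k|\le C$. The real part $\varphi_k$ of $\Phi_k$ satisfies $\varphi_k(s,0)=-|s|^2$ and $\big|\partial_t\varphi_k-|k|\big|\le\frac14$.*

*(b) $e^{-\tau\Phi_k}u_k$ equals $1$ on $t=0$, and its gradient is bounded by $C$.*

*(c) $|(-\Delta+q)u_k|\le Ce^{\tau(\varphi_k-c_0)}$.*

*Proof.* By the Cauchy–Kovalevskaya theorem, the equation $\nabla\Phi\cdot\nabla\Phi=0$ has two holomorphic solutions $\Phi=\Phi_k$ and $\Psi$ that equal $iks_1-s\cdot s$ on $t=0$. They are distinguished by $\Phi_t(0)=|k|$ and $\Psi_t(0)=-|k|$. Their domains and bounds are uniform in $\gamma$. On a small box (a) holds, and $\operatorname{Re}\Psi\le\operatorname{Re}\Phi$ for $t\ge0$.

We seek $u=e^{\tau\Phi}a$ for $t<0$ and $u=e^{\tau\Phi}b+e^{\tau\Psi}\tilde b$ for $t>0$, with $a=\sum_{j=0}^{J}a_j\tau^{-j}$ and similarly for $b,\tilde b$. Put $\mathcal L_\Phi=2\nabla\Phi\cdot\nabla+\Delta\Phi$. We impose the transport equations
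$$
\mathcal L_\Phi a_j=(i\omega c_--\Delta)a_{j-1},\quad
\mathcal L_\Phi b_j=(i\omega c_+-\Delta)b_{j-1},\quad
\mathcal L_\Psi\tilde b_j=(i\omega c_+-\Delta)\tilde b_{j-1},
$$
where terms of index $-1$ vanish. On $t=0$ we prescribe $a_0=b_0=1$, $\tilde b_0=0$ and, for $j\ge1$,
$$
a_j=0,\qquad b_j=-\tilde b_j,\qquad (\Phi_t-\Psi_t)\tilde b_j=\partial_t(b_{j-1}+\tilde b_{j-1}-a_{j-1}).
$$

To estimate the amplitudes, choose for each phase holomorphic coordinates $(y,z)$ in which the vector field in $\mathcal L$ is $\partial_z$, and in which $z=0$, $y=s$ on $t=0$. For a small fixed $R_1\le1$, put $\varrho=R_1-|y|_\infty-|z|$ and $\|f\|_j=\sup_{\varrho>0}\varrho^j|f|$. Cauchy's estimate and integration along $[0,z]$ give
$$
\|\partial f\|_{j+1}\le e(j+1)\|f\|_j,\qquad
\Big\|\int_0^zf\Big\|_j\le\frac1j\|f\|_{j+1}\quad(j\ge1).
$$
Moreover, $\|f(\cdot,0)\|_j\le\|f\|_j$ when the trace is extended independently of $z$ in either coordinate system.

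Each transport equation is solved with a bounded integrating factor. It costs two derivatives and gains one integration, while its initial value costs one derivative. Therefore $M_j=\|a_j\|_j+\|b_j\|_j+\|\tilde b_j\|_j$ satisfies $M_j\le CjM_{j-1}$. On a smaller box, the amplitudes of index $j$ and their derivatives up to order three are thus bounded by $C_2^{j+1}j!$ for some $C_2$.

Take $J=\lfloor\tau/(eC_2)\rfloor$. Then $C_2^jj!\,\tau^{-j}\le e^{-j}$ for $j\le J$, and the terms with $j\ge1$ sum to $O(1/\tau)$ in $C^1$. In particular $\tilde b=O(1/\tau)$, which gives (b). On each side, the residual of the equation is $O(e^{\tau\varphi_k-J})$.

The function $u$ is continuous. By the conditions on $t=0$, the jump of $\partial_tu$ telescopes to $e^{\tau\Phi}\mu(s)$, where
$$
\mu=\tau^{-J}\partial_t(b_J+\tilde b_J-a_J)\big|_{t=0}=O(e^{-J})\quad\text{in }C^2 .
$$
Subtracting $\max(t,0)\,\mu(s)e^{\tau\Phi}$ removes the jump, preserves (b) and yields (c). ∎

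**Lemma 2.4 (local step).** *For every sufficiently small $\rho$ there are $\kappa\in(0,\rho)$ and $C,\eta>0$, depending only on $\rho$, $\rho_1$ and (A1), with the following property. Suppose that $\overline{Q_{2\rho}}\subset\Omega$, and that $\sigma^\dagger=c_\pm$ and $\varsigma_\pm h\succeq-\xi I$ on $Q_{2\rho}\cap\{\pm t>0\}$. Then*
$$
\|\beta\|_{L^1(Q_\kappa)}\le C(E(K)+\xi)^\eta,\qquad K=\overline{Q_{2\rho}}\cap\{t\ge\kappa\}.
$$

*Proof.* Let $\kappa\le\rho^2/5$. We write $\mathcal R$ for any quantity bounded by
$$
C\big(e^{C\tau}(E(K)+\xi)+e^{-c\tau}\big),
$$
with constants that may depend on $\rho$ but not on $\kappa$. Constants $C_1$ are independent of $\rho$. Let $\chi$ be the characteristic function of $Q_\rho$.

*Step 1: use of the data.* Multiply $u_k$ by a cutoff that equals $1$ on $Q_\rho$ and is supported in $Q_{2\rho}$. Call the result $v_k$. By (a), $\varphi_k\le-\rho^2/2$ on $Q_{2\rho}\setminus(Q_\rho\cup K)$. For small $\rho$ we also have $\varphi_k\le c_0/2$ on $Q_{2\rho}$. Hence $Pv_k=F_k+F_k'$, where
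$$
\operatorname{supp}F_k\subset K,\qquad \|F_k\|_{L^2}\le Ce^{C\tau},\qquad \|F_k'\|_{L^2}\le Ce^{-c\tau}.
$$
For the same reason $\int_{\Omega\setminus Q_\rho}\beta|v_k|^2=\mathcal R$.

Now $GF_k=v_k-GF_k'$, and $T(GF_k,GF_{-k})=\langle SF_k,F_{-k}\rangle=\mathcal R$. Expanding the left side and using the second bound in (2.1), we get
$$
|T(v_k,v_{-k})|\le[v_k]^2+[v_{-k}]^2+\mathcal R .
$$
The first bound in (2.1) then gives
$$
\Big|\int_{Q_\rho}p\,u_ku_{-k}\Big|\le C_1\big([\chi u_k]^2+[\chi u_{-k}]^2\big)+\mathcal R. \tag{2.4}
$$

*Step 2: a test function with the sign of the error.* Put
$$
\Theta=\max(e^{2\tau\varphi_1},e^{2\tau\varphi_2}),\qquad m_0=\min(1,\tau|t|),
$$
$$
g=\varsigma_+u_2u_{-2}+\varsigma_-u_1u_{-1}.
$$
By (b), $u_ku_{-k}=e^{2\tau\varphi_k}(1+O(|t|))$. By (a),
$$
\operatorname{sgn}(t)\big(e^{2\tau\varphi_2}-e^{2\tau\varphi_1}\big)\ge(1-e^{-\tau|t|})\Theta\ge\tfrac12m_0\Theta .
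$$
Also $|t|\le\max(\rho,1/\tau)\,m_0$ on $Q_\rho$. So for small $\rho$ and large $\tau$, whether the signs are equal or opposite,
$$
\varsigma_\pm\operatorname{Re}g\ge\tfrac14m_0\Theta\quad\text{on }Q_\rho\cap\{\pm t>0\}.
$$

Let $m=\min(1,\tau|t|+e^{-\rho\tau})$ and $\mathcal I=\int_{Q_\rho}m\beta\Theta$. The difference $m-m_0$ is at most $e^{-\rho\tau}$. It vanishes unless $|t|\le1/\tau$, where $\Theta$ is bounded. Since $p$ is real, (2.3) yields
$$
\mathcal I\le C_1\operatorname{Re}\int_{Q_\rho}pg+\mathcal R. \tag{2.5}
$$

*Step 3: absorption of the nonlinear term.* Extend $\psi\in H^1(\Omega)$ to $\mathbb R^d$. The trace theorem gives $\int_{|s|<\rho}|\psi(s,t)|^2ds\le C_1\|\psi\|_{H^1}^2$ for every $|t|<\rho$. By the Cauchy–Schwarz inequality,
$$
[\chi u_k]^2\le C_1\mathcal I\int_{-\rho}^\rho\frac{dt}{m}
\le C_1\mathcal I\Big(2\rho+\frac2\tau\log(1+e^{\rho\tau})\Big)
\le C_1\mathcal I\Big(4\rho+\frac2\tau\Big).
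$$
Combine this with (2.4) and (2.5). For small $\rho$ and large $\tau$ the term containing $\mathcal I$ is absorbed, and we obtain $\mathcal I=\mathcal R$.

On $Q_\kappa$ we have $\Theta\ge e^{-8\kappa\tau}$ and $m\ge|t|$. For small $\kappa$ it follows that
$$
\int_{Q_\kappa}|t|\beta\le C\big(e^{C\tau}(E(K)+\xi)+e^{-c\tau/2}\big)
$$
for all large $\tau$. Optimizing in $\tau$ bounds the left side by a power of $E(K)+\xi$. To conclude, use $\int_{Q_\kappa}\beta\le C\lambda+\lambda^{-1}\int_{Q_\kappa}|t|\beta$ and optimize in $\lambda>0$. ∎

*Proof of Theorem 2.1.* Write $B_i=B(y,r_i)$. If the theorem fails, there are $\sigma_\nu^\dagger,\sigma_\nu,\xi_\nu$ with
$$
E_\nu(B_2)>\nu\,\varepsilon_\nu^{1/\nu},\qquad \varepsilon_\nu=E_\nu(B_1)+\xi_\nu .
$$
Since $E$ is bounded, $\varepsilon_\nu<1$ for large $\nu$. By Montel's theorem we may assume that the coordinate frames and the graphs $\Sigma_\nu$ of (A2) converge. Let $\Sigma$ be the limit graph.

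Call a sequence *small* if it is at most $C\varepsilon_\nu^\eta$ for some $C,\eta>0$ and all large $\nu$. Consider the points of $B_3$ that have a neighbourhood on which the $L^1$ norm of $\beta_\nu$ is small. They form an open set. Let $O$ be its component containing $B_1$. By Lemma 2.2(i), $E_\nu(K)$ is small for every compact $K\subset O$. It therefore suffices to show that $O=B_3$. Suppose not.

Assume first that $\partial O\cap B_3$ contains a point off $\Sigma$. Choose a point of $O$ close to it, and take the largest ball in $O$ centred there. This ball touches $\partial O$ at some $x_0\in B_3\setminus\Sigma$. Near $x_0$, both $\sigma_\nu^\dagger$ and the sign are constant for large $\nu$. Apply Lemma 2.4 to the sphere, with $t>0$ inside the ball. It shows that $x_0\in O$, a contradiction.

Otherwise $\partial O\cap B_3\subset\Sigma$. Take $x_0$ in this set. Near $x_0$, each side of $\Sigma$ is connected and misses $\partial O$, so at least one side lies in $O$. Apply Lemma 2.4 to $\Sigma_\nu$ at points converging to $x_0$, after a rigid motion, with $t>0$ on that side. The numbers $\rho_1,\rho,\kappa$ can be taken independent of $\nu$. For large $\nu$, the sets $K$ lie in a fixed compact subset of $O$, and the boxes $Q_\kappa$ contain a fixed neighbourhood of $x_0$. Again $x_0\in O$, a contradiction. ∎

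## 3 Piecewise-constant parameter identification problems

Fixed pointwise bounds cannot stabilize a conductivity with several values. Suppose that $\sigma^\dagger$ takes a value strictly between $\sigma_{\min}$ and $\sigma_{\max}$ on a ball, and add $c\sin(kx_1)$ there. As $k\to\infty$, the data converge to $\Lambda^\dagger$ by compactness, while the $L^1$ error does not tend to zero. The bounds must therefore be found together with the interfaces.

### 3.1 State of the art

For inverse boundary value problems of this kind, the general stability estimates are logarithmic [4], also for inclusions [5]. Mandache [6] and Di Cristo and Rondi [7] showed that this cannot be improved under finite smoothness assumptions.

Lipschitz or Hölder estimates are known in finite dimension. They cover known partitions [8, 9], unions of balls and other finite-dimensional manifolds [10], and finite-dimensional analytic families [11]. In infinite dimension there are Hölder estimates for special radial potentials [12]. There are also such estimates for low Fourier modes, when the Fourier coefficients of the difference decay super-exponentially [13].

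Determining a coefficient layer by layer goes back to Kohn and Vogelius [14]. Garde [15] reconstructed layered piecewise-constant conductivities from exact data by monotonicity tests, and his method is the closest predecessor of our outer loop. Those tests concern real coefficients and do not apply directly to (1.1).

Harrach [16] reformulated the Calderón problem on a known partition as a convex semidefinite program. The convex lifting of Alberti, Petit and Sanna [17] is exact under a source condition, whose validity for boundary data they leave open.

Several tools used here have known origins.

- The relaxation in Section 4 is of Shor type. Kuang and Miller [18] used such relaxations with local quadratic constraints to obtain bounds in photonic design.
- Testing an extremal function against a function with the same sign pattern is the classical argument for the $L$-problem of moments; see Putinar [19].
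- Lemma 2.3 is an analytic WKB construction in the sense of Sjöstrand [20], estimated with Nagumo's norms.
- Tightening bounds by convex subproblems is a standard device in global optimization.

We know of no earlier method with a Hölder rate and polynomial cost for an infinite-dimensional class of unknown partitions with unknown values.

### 3.2 Bound continuation method

Partition $\Omega$ into cells of diameter at most $\ell=\delta^{3d}$ and volume at least $c\ell^d$. The Voronoi cells of a maximal $\ell/2$-separated set will do.

A *system of bounds* $\mathcal B$ assigns to each cell a closed subinterval of $[\sigma_{\min},\sigma_{\max}]$. An element of $W$ *obeys* $\mathcal B$ if its eigenvalues lie in these intervals almost everywhere. For an interval $I$ and a ball $B$, we write $\mathcal B\cap(I,B)$ for the system obtained by intersecting with $I$ on the cells contained in $B$. A system with an empty interval is always rejected.

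Section 4 constructs from the noisy data a test with two properties, valid for small $\delta$.

**(T1)** If $\sigma^\dagger$ obeys $\mathcal B$, the test accepts $\mathcal B$.

**(T2)** If the test accepts $\mathcal B$, it returns a cellwise constant function $\bar\sigma$, and some $\sigma\in W$ obeying $\mathcal B$ satisfies
$$
\|\Lambda_\sigma-\Lambda^\dagger\|+\|\bar\sigma-\sigma_{11}\|_{L^1}\le C\delta^{1/(2d)} .
$$

Starting from the point $y_1$ of Lemma 2.2, choose $y_1,\dots,y_L\in\overline{\Omega_{R/4}}$ such that the balls $B(y_k,r)$ cover $\Omega_{R/4}$. Order them so that each $y_k$, $k>1$, lies within $2r$ of an earlier centre. The number $L$ depends only on (A1). Write $B_k(\rho)=B(y_k,\rho)$, and note that $B_k(8r)\subset\Omega$.

**Algorithm 1.** Fix $\alpha\in(0,1)$ and put $\delta_j=\delta^{\alpha^j}$. Let $\mathcal B_0$ be $\{\sigma_0\}$ on the cells that meet $\Omega\setminus\Omega_{R/2}$, and $[\sigma_{\min},\sigma_{\max}]$ on the other cells. For $k=1,\dots,L$, put $\varepsilon=\delta_{2k-1}$ and do the following.

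1. Run the test on $\mathcal B_{k-1}$. Find a shortest interval containing the values of $\bar\sigma$ on at least a third, by volume, of the union of the cells contained in $B_k(r)$. Let $\hat c$ be its midpoint.
2. For $1\le j\le(\sigma_{\max}-\sigma_{\min})/\varepsilon+2$, test $\mathcal B_{k-1}\cap(I,B_k(8r))$ with
$$
I=[\hat c-\varepsilon,\ \hat c+j\varepsilon]\quad\text{and with}\quad I=[\hat c-j\varepsilon,\ \hat c+\varepsilon].
$$
Keep an accepted interval $I_k$ with the smallest $j$.
3. Enlarge $I_k$ by $\delta_{2k}$ at both ends, obtaining $I_k'$. Set $\mathcal B_k=\mathcal B_{k-1}\cap(I_k',B_k(5r))$.

Finally, run the test on $\mathcal B_L$ and return its output $\sigma^\delta$.

**Theorem 3.1 (convergence).** *Assume (A1), (A2), (T1) and (T2). There is $\alpha_0>0$, depending only on (A1), with the following property. For every $\alpha\in(0,\alpha_0]$ there are $C,\eta,\delta_*>0$, independent of $\sigma^\dagger$, such that for $\delta\le\delta_*$ Algorithm 1 is well defined and*
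$$
\|\sigma^\delta-\sigma^\dagger\|_{L^1(\Omega)}\le C\delta^\eta .
$$

*Proof.* Write $O(x^*)$ for a bound $Cx^\eta$ with constants independent of $\alpha$ and $\delta$. Only finitely many exponents occur below. Let $\alpha_0$ be half the least of them. Then every quantity that is $O(\delta_j^*)$ is at most $\delta_{j+1}$ for small $\delta$.

We prove the following statement by induction on $k$.

> $(\mathrm H_k)$ The conductivity $\sigma^\dagger$ obeys $\mathcal B_k$. Every $\sigma\in W$ obeying $\mathcal B_k$ is one-sided with slack $4\delta_{2k}$ in $B_j(4r)$ for all $j\le k$.

The statement $(\mathrm H_0)$ holds by (A2).

We first record a consequence of $(\mathrm H_k)$. Let $\sigma$ be given by (T2) for any accepted system contained in $\mathcal B_k$. Lemma 2.2(ii) controls $E(B_1(r))$. Each later ball $B_j(r)$ lies in an earlier $B_i(3r)$. Repeated use of Theorem 2.1 with radii $r,3r,4r$ therefore gives
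$$
E(B_j(3r))=O(\delta_{2k}^*)\quad(j\le k),\qquad E(B_{k+1}(r))=O(\delta_{2k}^*)\quad(k<L). \tag{3.1}
$$

Now assume $(\mathrm H_{k-1})$, and let $c_\pm$ be the values in (A2) at $y_k$.

*The first step finds one value.* The system $\mathcal B_{k-1}$ is accepted by (T1). By (3.1) and (T2),
$$
\|\bar\sigma-\sigma^\dagger\|_{L^1(B_k(r))}=O(\delta_{2k-2}^*).
$$
By Chebyshev's inequality, the same bound holds pointwise on nine tenths of the union of cells used in step 1. One of the two sides of the graph contains half of this good set. So the shortest interval has length $O(\delta_{2k-2}^*)$, and it contains a value of $\bar\sigma$ taken on the good set. Hence $|\hat c-c'|\le\varepsilon$ for some $c'\in\{c_+,c_-\}$. Let $c''$ be the other value. By symmetry we may assume $c''\ge c'$.

*The second step gives one-sided bounds.* The interval $[\hat c-\varepsilon,\hat c+j\varepsilon]$ contains both values as soon as $j\varepsilon\ge c''-c'+\varepsilon$. By (T1) it is then accepted. Thus $I_k$ exists, and its index satisfies $j\varepsilon\le c''-c'+2\varepsilon$. There are two cases.

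- If $I_k=[\hat c-\varepsilon,\hat c+j\varepsilon]$, then $I_k\subset[c'-2\varepsilon,\ c''+3\varepsilon]$. An element of $W$ with eigenvalues in $I_k$ has $h\succeq-2\varepsilon I$ where $\sigma^\dagger=c'$, and $h\preceq3\varepsilon I$ where $\sigma^\dagger=c''$.
- If $I_k=[\hat c-j\varepsilon,\hat c+\varepsilon]$, such an element has $h\preceq2\varepsilon I$ on both sides.

In both cases it is one-sided with slack $3\varepsilon$. With $I_k'$ in place of $I_k$, the slack is at most $3\varepsilon+\delta_{2k}\le4\delta_{2k}$. For $\ell<r$, the cells contained in $B_k(5r)$ cover $B_k(4r)$. This proves the second assertion of $(\mathrm H_k)$.

*The third step keeps the true conductivity.* Let $\sigma$ be given by (T2) for the accepted system containing $I_k$. It is one-sided with slack $3\varepsilon$ in $B_k(7r)$. By (3.1) and Theorem 2.1 with radii $r,6r,7r$,
$$
\|\sigma_{11}-\sigma^\dagger\|_{L^1(B_k(6r))}=O(\varepsilon^*).
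$$
The graph in (A2) is uniformly Lipschitz. So every side of it that meets $B_k(5r)$ occupies a volume at least $cr^d$ in $B_k(6r)$. Since $\sigma_{11}\in I_k$ there, the value of $\sigma^\dagger$ on that side lies within $O(\varepsilon^*)\le\delta_{2k}$ of $I_k$. Hence $\sigma^\dagger$ obeys $\mathcal B_k$, and $(\mathrm H_k)$ follows.

The system $\mathcal B_L$ is therefore accepted. The balls $B_j(3r)$ cover $\Omega_{R/2}$, and outside this set the bounds are exact. By (3.1) and (T2), the final error is $O(\delta_{2L}^*)$, which is a positive power of $\delta$. ∎

## 4 Magnetic induction tomography with finitely many coils

### 4.1 Mathematical formulation

We write $|\cdot|$ for the Frobenius norm of a matrix and add one assumption on the measurements.

**(A3)** The excitations $e_1,\dots,e_N$ are real and orthonormal in $L^2(\Gamma)$, with $N\le2/\delta$. The orthogonal projection $\Pi$ onto their span satisfies
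$$
\|g-\Pi g\|_{L^2(\Gamma)}\le C_0\,\delta^{1/(2d)}\|g\|_{H^1(\Omega)} .
$$
The data form a matrix $Y^\delta$ with $|Y^\delta-Y|\le\delta$, where $Y_{jk}=\int_\Gamma e_k\Lambda^\dagger e_j$.

From now on constants may depend on $C_0$. The approximation property holds for the normalized characteristic functions of about $1/\delta$ shape-regular patches of comparable size, by the Poincaré inequality in $H^{1/2}$. In the plane these are adjacent coils of equal length. By the symmetry of $\Lambda_\sigma$, (A3) implies
$$
\|\Lambda_\sigma-\Pi\Lambda_\sigma\Pi\|\le C\delta^{1/(2d)}\qquad(\sigma\in W). \tag{4.1}
$$

### 4.2 Implementation of the test

Let $\mathsf M$ be averaging over the cells, so that $\|A-\mathsf MA\|_{L^2}\le C\ell\|A\|_{H^1}$. Let $P_0,G_0$ be the operators of the constant conductivity $\sigma_{\min}$. Denote the bounds of $\mathcal B$ by $\underline\sigma\le\overline\sigma$.

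Put $n=1+(2N+1)\cdot\#\{\text{cells}\}$. The unknown is a real positive semidefinite $n\times n$ matrix $Z$. We regard it as the Gram matrix of the following vectors in $\mathbb R^n$: a vector $\mathbf o$, and the cell values of cellwise constant fields $\mathbf y$, $\operatorname{Re}\mathbf w_j$ and $\operatorname{Im}\mathbf w_j$, $j\le N$. Define
$$
\mathbf A_j=G_0(e_j\mathbf o-i\omega\mathbf w_j),
$$
and, on each cell, the $n\times(2N+1)$ matrices
$$
U=\big(\mathbf o,\ \operatorname{Re}\mathsf M\mathbf A_j,\ \operatorname{Im}\mathsf M\mathbf A_j\big)_j,\qquad
V=\sigma_{\min}U+\big(\mathbf y,\ \operatorname{Re}\mathbf w_j,\ \operatorname{Im}\mathbf w_j\big)_j .
$$
The quantities
$$
\mathcal C(Z)=(V-\underline\sigma U)^T(\overline\sigma U-V),\qquad
\mathcal Y(Z)_{jk}=\int_\Gamma e_k\,\mathbf o\cdot\mathbf A_j,\qquad \mathbf o\cdot\mathbf y
$$
involve only scalar products of the basic vectors, so they are linear in $Z$. Let $\mathbb S_+$ denote the cone of symmetric positive semidefinite matrices. The functional
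$$
\mathcal J(Z)=|\mathcal Y(Z)-Y^\delta|^2+\int_\Omega\operatorname{dist}(\mathcal C(Z),\mathbb S_+)^2+(Z_{11}-1)^2
$$
is convex and continuously differentiable.

**The test.** Start from any $Z_0\in\mathbb S_+$ with $|Z_0|\le n$, for instance $Z_0=0$. Perform $n^{11}$ steps of
$$
Z_{i+1}=\operatorname{proj}_{\mathbb S_+}\big(Z_i-n^{-7}\nabla\mathcal J(Z_i)\big).
$$
Accept if the last iterate satisfies $\mathcal J\le\delta$, and then return $\bar\sigma=\sigma_{\min}+\mathbf o\cdot\mathbf y$.

The next lemma, a stable form of a standard dilation argument, connects $\mathcal J$ with $W$.

**Lemma 4.1 (rounding).** *Let $X,X'$ be real matrices of equal size and $\zeta=\operatorname{dist}(X^TX',\mathbb S_+)$. There is a symmetric $\theta$ with $0\preceq\theta\preceq I$ such that, in the operator norm,*
$$
\|X-\theta(X+X')\|\le2\zeta^{1/2}.
$$

*Proof.* Write $X^TX'=D^TD+F$ with $|F|=\zeta$, and put
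$$
\tilde X=\begin{pmatrix}X\\ D\end{pmatrix},\qquad \tilde X'=\begin{pmatrix}X'\\ -D\end{pmatrix}.
$$
Then $\tilde X^T\tilde X'=F$. Let $\pi$ be the spectral projection of $\tilde X\tilde X^T$ for the eigenvalues greater than $\zeta$, so that $\|(I-\pi)\tilde X\|\le\zeta^{1/2}$.

If $\zeta>0$, each unit vector in the range of $\pi$ has the form $\tilde Xv$ with $|v|\le\zeta^{-1/2}$. Hence $\|\pi\tilde X'\|\le\zeta^{1/2}$. If $\zeta=0$, then $\pi\tilde X'=0$. In both cases
$$
\|\tilde X-\pi(\tilde X+\tilde X')\|\le2\zeta^{1/2}.
$$
The lower block of $\tilde X+\tilde X'$ vanishes, so the upper left block of $\pi$ serves as $\theta$. ∎

**Lemma 4.2 (correctness of the test).** *Assume (A1)–(A3). For small $\delta$ the test satisfies (T1) and (T2).*

*Proof.* For cellwise constant $\sigma\in W$, put $\tilde P_\sigma=P_0+i\omega(\sigma-\sigma_{\min})\mathsf M$. This operator is uniformly coercive, and $\|\tilde P_\sigma-P_\sigma\|\le C\ell$.

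*(T2).* Let $\mathcal J(Z)\le\delta$. Rotate the vectors so that $\mathbf o=|\mathbf o|\mathbf 1$, where $|\mathbf o|^2=1+O(\delta^{1/2})$. On each cell apply Lemma 4.1 to $X=V-\underline\sigma U$ and $X'=\overline\sigma U-V$, and set
$$
\sigma=\underline\sigma I+(\overline\sigma-\underline\sigma)\theta .
$$
Then $\sigma\in W$ obeys $\mathcal B$, and
$$
\int_\Omega\|V-\sigma U\|^2\le4\int_\Omega\operatorname{dist}(\mathcal C(Z),\mathbb S_+)\le C\delta^{1/2}.
$$
The first column gives $\|\bar\sigma-\sigma_{11}\|_{L^1}\le C\delta^{1/4}$.

For a real unit vector $(\lambda_j)$, let $e=\sum\lambda_je_j$ and $\mathbf A=\sum\lambda_j\mathbf A_j$. The other columns give
$$
\tilde P_\sigma\mathbf A=e\,\mathbf o+O_{L^2}(\delta^{1/4}).
$$
Therefore $\mathbf o\cdot\mathbf A|_\Gamma=\Lambda_\sigma e+O(\delta^{1/4})$ in $L^2(\Gamma)$. Since $|\mathcal Y(Z)-Y|\le2\delta^{1/2}$, we obtain
$$
\|\Pi(\Lambda_\sigma-\Lambda^\dagger)\Pi\|\le C\delta^{1/4}.
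$$
Together with (4.1), this proves (T2).

*(T1).* Suppose that $\sigma^\dagger$ obeys $\mathcal B$. Then so does $\sigma^*=\mathsf M\sigma^\dagger$. Solve $\tilde P_{\sigma^*}A_j=e_j$, and let $Z^*$ be the Gram matrix of
$$
\mathbf o=\mathbf 1,\qquad \mathbf y=(\sigma^*-\sigma_{\min})\mathbf 1,\qquad \mathbf w_j=(\sigma^*-\sigma_{\min})(\mathsf MA_j)\mathbf 1 .
$$
Then $V=\sigma^*U$, so
$$
\mathcal C(Z^*)=(\sigma^*-\underline\sigma)(\overline\sigma-\sigma^*)U^TU\in\mathbb S_+ .
$$
The cells cut by an interface have total volume $O(\ell)$. Hence $\|\sigma^*-\sigma^\dagger\|_{L^{2d}}\le C\ell^{1/(2d)}$, and the same bound holds for $\|\tilde P_{\sigma^*}-P\|$. Thus
$$
\mathcal J(Z^*)\le2\delta^2+CN\ell^{1/d}\le C\delta^2,\qquad |Z^*|=\operatorname{tr}Z^*\le CN\ell^{-d}\le Cn .
$$

Each column of $U$ and $V$ is a combination of the basic vectors with coefficients bounded by $C\ell^{-d/2}\le Cn^{1/2}$. So the linear maps $\mathcal C$ and $\mathcal Y$ have norm at most $Cn^3$. The Lipschitz constant of $\nabla\mathcal J$ is then at most $Cn^6\le n^7$.

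For such a step size, the projected gradient iteration decreases $\mathcal J$ and satisfies [21]
$$
\mathcal J(Z_{i+1})-\mathcal J(Z^*)\le\tfrac12n^7\big(|Z_i-Z^*|^2-|Z_{i+1}-Z^*|^2\big).
$$
Summing over the $n^{11}$ steps bounds the final value by $\mathcal J(Z^*)+Cn^{-2}\le C\delta^2$. This is at most $\delta$ for small $\delta$. ∎

### 4.3 Inverse problem

We count real arithmetic operations and symmetric eigenvalue decompositions. The tolerances, the geometry of the cells and the pairings of $G_0$ with the excitations and the cells are regarded as tabulated. None of them depends on $\sigma^\dagger$ or on $Y^\delta$.

**Theorem 4.1 (main result).** *Assume (A1)–(A3), and fix $\alpha\in(0,\alpha_0]$ as in Theorem 3.1. There are $C,\eta,\delta_*>0$, depending only on (A1), $C_0$ and $\alpha$, such that for every $\sigma^\dagger\in\mathcal K$ and $\delta\le\delta_*$, Algorithm 1 with the test of Section 4.2 returns $\sigma^\delta$ with*
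$$
\|\sigma^\delta-\sigma^\dagger\|_{L^1(\Omega)}\le C\delta^\eta .
$$
*It minimizes only convex functionals and performs at most $C\delta^{-C_d}$ operations, where $C_d$ depends only on the dimension.*

**Corollary 4.1 (uniform Hölder stability).** *Assume (A1). There are $C,\eta>0$ such that*
$$
\|\sigma-\sigma'\|_{L^1(\Omega)}\le C\|\Lambda_\sigma-\Lambda_{\sigma'}\|^\eta_{L^2(\Gamma)\to L^2(\Gamma)}\qquad\text{for all }\sigma,\sigma'\in\mathcal K .
$$

**Corollary 4.2 (random noise).** *In Theorem 4.1, suppose instead that each entry of $Y$ carries a random error of mean square at most $\varepsilon^2$, and take $\delta=\varepsilon^{1/3}$. For small $\varepsilon$, the error is at most $C\varepsilon^{\eta/3}$ with probability at least $1-4\varepsilon^{2/3}$.*

*Proof.* The error bound in Theorem 4.1 follows from Theorem 3.1 and Lemma 4.2. The algorithm runs $O(1/\delta)$ tests. Each has cost polynomial in $n\le C\delta^{-1-3d^2}$.

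For Corollary 4.1, shrink $\Gamma$ to a coordinate cube, so that excitations as in (A3) exist for every small $\delta$. Suppose that $\|\Lambda_\sigma-\Lambda_{\sigma'}\|\le\delta^2$. The two data matrices then differ by at most $\sqrt N\delta^2\le\delta$. So one output of the algorithm is within $C\delta^\eta$ of both conductivities. Large data differences are covered by increasing $C$.

For Corollary 4.2, Markov's inequality gives
$$
\mathbb P(|Y^\delta-Y|>\delta)\le N^2\varepsilon^2/\delta^2\le4\varepsilon^{2/3}.\qquad\blacksquare
$$

**Remark 4.1.** Suppose that $\sigma^\dagger\in\mathcal K$ takes only the two known values $\sigma_{\min}$ and $\sigma_{\max}$, as in [1]. Then every $\sigma\in W$ is one-sided with slack zero, and one test suffices. The argument for (3.1) bounds the $L^1$ error by $C\|\Lambda_\sigma-\Lambda^\dagger\|^\eta$ for every measurable $\sigma$ between these values that equals $\sigma_0$ outside $\Omega_{R/2}$. This applies to any iterate of the method in [1] that is kept within those constraints.

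### 4.4 The role of analyticity

The following variant of the counting arguments in [6, 7] shows that smoothness is not enough.

**Proposition 4.1.** *Let $\Omega$ be the unit disc, $\Gamma=\partial\Omega$ and $s>2$. Consider the conductivities equal to a fixed $\sigma_1\ne\sigma_0$ on*
$$
D_a=\Big\{|x|<\tfrac14+\sum_{k\ge1}a_k\cos k\vartheta\Big\},\qquad |a_k|\le c_se^{-k^{1/s}},
$$
*and to $\sigma_0$ elsewhere. Here $c_s>0$ is chosen so that $\sum_k c_se^{-k^{1/s}}\le\frac18$. No estimate $|D_a\triangle D_{a'}|\le C\|\Lambda_a-\Lambda_{a'}\|^\eta$ with $\eta>0$ holds on this family.*

*Proof.* The solution for the constant conductivity $\sigma_0$ with Neumann data $e^{ij\vartheta}$ is a multiple of $I_{|j|}(\sqrt{i\omega\sigma_0}\,|x|)e^{ij\vartheta}$. By the power series of the Bessel function, its $L^2$ norm on $|x|<\frac12$ is at most $C2^{-|j|}$. Apply Lemma 2.1 with reference conductivity $\sigma_0$. It shows that the Fourier matrix of $\Lambda_a-\Lambda_{\sigma_0}$ has entries bounded by $C2^{-|j|-|k|}$.

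Given $J$, let $M=2(2J+1)^2+1$. Let $(a_1,\dots,a_M)$ range over the sphere of radius $\varrho=c_se^{-M^{1/s}}$, and set the other coefficients to zero. The entries with $|j|,|k|\le J$ are $M-1$ continuous real functions on this sphere. By the Borsuk–Ulam theorem they agree at some pair $a,-a$. Then
$$
\|\Lambda_a-\Lambda_{-a}\|\le C2^{-J},\qquad
|D_a\triangle D_{-a}|\ge c\max_k|a_k|\ge c\varrho M^{-1/2}\ge e^{-CJ^{2/s}} .
$$
Since $2/s<1$, letting $J\to\infty$ excludes every Hölder estimate. ∎

## 5 Conclusions

For the scalar MIT model, a continuation through convex problems recovers a piecewise-constant conductivity at a Hölder rate and at polynomial cost. It needs no initial guess and no knowledge of the interior values or of the topology. The interfaces must be disjoint and analytic with a priori bounds, and the conductivity must be known near the boundary.

The method differs from the level set descent of [1], and we have not proved that the latter converges globally. The exponents $\alpha_0$ and $\eta$ come from a compactness argument and a long chain of balls, and we have not computed them. Touching interfaces, corners, Gevrey interfaces of order $1<s\le2$ and the full Maxwell system are not covered.
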